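\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,fullpage,tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ad}{\mathbb A}
\newcommand{\Gm}{\mathbb G_m}
\newcommand{\A}{\mathbf A}
\newcommand{\hh}{\mathbf h}
\newcommand{\aaa}{\mathfrak a}
\newcommand{\OO}{\mathcal O}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathcal C}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\Pic}{\operatorname{Pic}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\Eff}{\operatorname{Eff}}
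\newcommand{\Nm}{\operatorname{Nm}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\capa}{\mathbf{cap}}

\begin{document}
\title[Squid representations and Manin's conjecture]{Squid representations and Manin's conjecture for $\PP^n_{\QQ}$ blown up at $n+3$ points in general position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The capacity of a quiver representation computes the best constants in the Brascamp-Lieb and Anantharam-Jog-Nair inequalities. It is also a local height on the moduli space. Counting the planar Brascamp-Lieb data that are congruent to a fixed one leads to moduli of a quiver with relations, the squid, or equivalently of rank two parabolic bundles on the projective line.

We prove the Manin-Peyre conjecture over $\QQ$, with equidistribution, for these moduli spaces. We assume that the weights are generic and satisfy explicit inequalities that rule out unstable divisors, and that the bundle or one of the marked closed points has odd degree. The conjecture follows for every blow-up of $\PP^n_\QQ$, $n\geq 2$, at a Galois-stable set of $n+3$ points in linearly general position. In particular, it holds for every smooth quartic del Pezzo surface over $\QQ$ that contains a line defined over $\QQ$, including those without a conic bundle.
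\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
\subsection{Motivation}
Let $N\geq 5$ be odd and let $\A=(A_1,\ldots,A_N)$ be a tuple of linear forms on $\RR^2$. By \cite{CD23}, the best constant $C$ in the inequality
$$
N h(X)\leq 2\sum_{j=1}^N h(A_jX)+C,
$$
a case of the Anantharam-Jog-Nair inequality \cite{AJN22}, is $-\frac12\log\capa(\A)$, where
$$
\capa(\A)=\inf_{\Sigma>0}\ \frac{\prod_{j}(A_j\Sigma A_j^T)^2}{\det(\Sigma)^N}
$$
is the capacity of $\A$ as a representation of a star-shaped quiver.

The stable data form the smooth projective variety $Y_N=(\PP^1)^N/\!/\operatorname{PGL}_2$. The transformation rule for the capacity in \cite{CD23} says that $\capa^{1/2}$ is a metric on the anticanonical bundle of $Y_N$. Call $\A$ \emph{minimal} if its coefficients are integers and, modulo every prime, the $A_j$ are nonzero and fewer than $N/2$ of them lie on any one line. Then $\capa(\A)^{1/2}$ is an anticanonical height of the point $[\A]\in Y_N(\QQ)$.

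Now fix a minimal datum $\A_0$ with pairwise non-proportional forms. For $[\A]\neq[\A_0]$, let $q(\A)$ be the largest integer modulo which $\A$ and $\A_0$ are isomorphic. To count data by both $\capa(\A)$ and $q(\A)$ is to count rational points on the blow-up of $Y_N$ at $[\A_0]$. This blow-up is a moduli space for a quiver \emph{with relations}. For $N=5$ it is a smooth quartic del Pezzo surface.

The expected answer is given by the conjecture of Manin and Peyre \cite{FMT89,Pey95}. Let $M$ be a smooth projective geometrically rational variety over $\QQ$ with $-K_M$ big and $H^1(\QQ,\Pic M_{\overline\QQ})=0$. Let $\rho$ be the rank of $\Pic M$. Give $\aaa=\Hom(\Pic M,\RR)$ the Lebesgue measure for which $\Hom(\Pic M,\ZZ)$ has covolume one. Put $\kappa(\delta)=\delta(-K_M)$ and
$$
\alpha(M)=\frac1{(\rho-1)!}\int_{\Eff^\vee}e^{-\kappa(\delta)}d\delta,
$$
where $\Eff^\vee\subset\aaa$ is dual to the effective cone. An adelic metric on $-K_M$ defines a height $H$ on $M(\QQ)$ and Peyre's Tamagawa measure $\tau$ on the adelic points $M(\Ad)$. We say that $M$ \emph{satisfies the Manin-Peyre conjecture} if there is a dense open $U\subset M$ such that
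\begin{equation}\label{MP}
\sum_{x\in U(\QQ),\ H(x)\leq B}\varphi(x)=\left(\alpha(M)\int_{M(\Ad)}\varphi\,d\tau+o(1)\right)B(\log B)^{\rho-1}
\end{equation}
for every adelic metric and every continuous $\varphi:M(\Ad)\to\RR$. Proper subvarieties have $\tau$-measure zero, so \eqref{MP} then also holds for every smaller dense open set.

\subsection{Our results}
Let $D\subset\PP^1_\QQ$ be a reduced divisor of any degree $N\geq5$. We choose the coordinate so that its closed points are given by algebraic integers $\lambda_1,\ldots,\lambda_r$. Put $F_i=\QQ(\lambda_i)$ and $f_i=[F_i:\QQ]$. Over $\overline\QQ$, the \emph{squid} of $D$ is the following quiver with relations, with one arrow $u_x$ for each $x\in D(\overline\QQ)$:
$$
\vcenter{\hbox{\begin{tikzpicture}[>=latex]
\node (a) at (0,0) {$\bullet$}; \node (b) at (2,0) {$\bullet$};
\node (c) at (4,.8) {$\bullet$}; \node (d) at (4,-.8) {$\bullet$};
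\node at (4,.1) {$\vdots$};
\draw[->] (a) to[bend left=20] node[above] {$b'$} (b);
\draw[->] (a) to[bend right=20] node[below] {$b''$} (b);
\draw[->] (b) to node[above] {$u_x$} (c);
\draw[->] (b) to (d);
\end{tikzpicture}}}
\qquad\qquad u_x(b'-xb'')=0.
$$
A representation of dimension vector $(k,k+2,1,\ldots,1)$, with $b'-xb''$ of full rank for all $x\in\PP^1$ and all $u_x\neq0$, defines a \emph{parabolic bundle} $(E,\ell)$ (see \cite{CB04}). Here $E$ is the cokernel of the pencil, a rank two bundle on $\PP^1$, and $\ell_x=\ker u_x$ is a line in the fibre $E_x$.

Fix an integer $e$ and Galois-invariant weights $w_x\in(0,1)$, $x\in D(\overline\QQ)$. For $J\subset D(\overline\QQ)$ put
$$
d_J=\sum_{x\in J}(1-w_x)+\sum_{x\notin J}w_x.
$$
A parabolic bundle of degree $e$ is \emph{stable} if every line subbundle $L\subset E_{\overline\QQ}$ satisfies
\begin{equation}\label{stable}
|J|-(e-2\deg L)<d_J,\qquad\text{where }J=\{x\mid \ell_x=L_x\}.
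\end{equation}
We call $(D,w,e)$ \emph{admissible} if
\begin{enumerate}
\item[(a)] $d_J+|J|+e\notin2\ZZ$ for every $J$;
\item[(b)] $d_J>2$ whenever $|J|\equiv e\pmod 2$;
\item[(c)] at least one of $e,f_1,\ldots,f_r$ is odd.
\end{enumerate}
By (a), equality never occurs in \eqref{stable}. The stable bundles therefore have a smooth projective moduli space $M(D,w,e)$ over $\QQ$, of dimension $N-3$ \cite{MS80,Bau91}.

Choose adelic metrics on a basis of $\Pic M\otimes\QQ$ that contains $-K_M$. The logarithmic heights then combine into a map $\hh:M(\QQ)\to\aaa$ with $\kappa(\hh(x))=\log H(x)$.

\begin{theorem}\label{main}
Let $(D,w,e)$ be admissible and let $M=M(D,w,e)$.
\begin{enumerate}
\item (\textbf{Manin-Peyre conjecture}) $M$ satisfies the Manin-Peyre conjecture, with $\rho=r+1$.
\smallskip

\item (\textbf{All heights at once}) There are a dense open $U\subset M$ and $r$ hyperplanes in $\aaa$ such that, for every $F\in C_c(M(\Ad)\times\aaa)$,
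\begin{equation}\label{allheights}
\sum_{x\in U(\QQ)}\frac{F(x,\hh(x)-\delta)}{H(x)}\longrightarrow\iint F\,d\tau\,d\xi .
\end{equation}
Here $\delta\to\infty$ in any closed cone whose nonzero points are interior to $\Eff^\vee$ and avoid the hyperplanes.
\smallskip

\item (\textbf{Blow-ups of projective space}) Let $n\geq2$. Let $Z\subset\PP^n_\QQ$ be a reduced subscheme consisting of $n+3$ geometric points in linearly general position. Then the blow-up of $\PP^n_\QQ$ along $Z$ satisfies the Manin-Peyre conjecture.
\smallskip

\item (\textbf{Quartic del Pezzo surfaces}) Every smooth quartic del Pezzo surface over $\QQ$ that contains a line defined over $\QQ$ satisfies the Manin-Peyre conjecture, with $U$ the complement of the sixteen lines.
\smallskip

\item (\textbf{Congruent Brascamp-Lieb data}) Let $N\geq5$ be odd and let $\A_0$ be as above. Let $\Omega\subset Y_N(\RR)\setminus\{[\A_0]\}$ be compact, with nonempty interior and boundary of measure zero. There are a dense open $U\subset Y_N$ and a constant $c_\Omega>0$ such that
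$$
\#\left\{[\A]\in U(\QQ)\cap\Omega\ \middle|\ \A\text{ minimal},\ \capa(\A)^{1/2}\leq B\,q(\A)^{N-4}\right\}\sim c_\Omega B(\log B)^N.
$$
\end{enumerate}
\end{theorem}

For $N=2g+1$ the weights $w_x=1/2$ are admissible. In that case $M$ is a Fano variety, geometrically isomorphic to the variety of $(g-2)$-planes in a smooth intersection of two quadrics in $\PP^{2g}$ \cite{Cas15}. We obtain no error terms, and we do not treat quartic del Pezzo surfaces without a rational line.

The closest earlier results known to us concern surfaces. De la Bret\`eche \cite{Bre02} proved the asymptotic formula for the split quintic del Pezzo surface $Y_5$, and Bernert and Derenthal \cite{BD24} extended it to number fields. In degree four, de la Bret\`eche and Browning \cite{BB11} proved it for one smooth surface. Browning and Sofos \cite{BS19} obtained the expected order of magnitude for the surfaces that contain a conic over $\QQ$. Both papers use a conic bundle. When $Z\subset\PP^2$ is a single point of degree five, the surface in (4) has no conic bundle over $\QQ$. For split quartic surfaces over function fields, see \cite{DLTT25}.

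The proof rests on the following observation. For a fixed pencil, each $u_i$ is a primitive vector in a lattice of rank two over $F_i$. The number of such vectors in a ball is at most a constant times one plus the expected number, whatever the shape of the lattice. An elementary transformation of $E$ at $\lambda_i$ replaces the expected number by its reciprocal. So we can always arrange for it to be at least one, and we get an upper bound of the right order for every value of $\hh$. Non-divergence of unipotent orbits and a sieve turn this bound into an asymptotic formula.

Symmetries are used to restrict the range of summation in \cite{Bre02,BD24} as well. Lifting the count to a torsor follows Salberger \cite{Sal98}, and averaging over the group follows Siegel and Bhargava \cite{Bha05}. The non-divergence argument is that of Margulis and Dani \cite{Dan79}. The sieve is a uniform version of that of Ekedahl and Poonen \cite{Eke91,Poo03}.

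\section{Background on squids and their moduli spaces}
From here on, $(D,w,e)$ is admissible. Twisting by $\OO(1)$ changes $e$ by $2$, so we may assume that $e=k\geq N$. The \emph{gap} of $\OO(a)\oplus\OO(a')$ is $|a-a'|$. By \eqref{stable}, a stable bundle has gap less than $N$, and hence is globally generated.

\subsection{Pencils}
Let $R$ be the affine space of pairs $b=(b',b'')$ of $(k+2)\times k$ matrices, and write $b(x)=b'-xb''$. The group $\Gamma=\GL_k\times\GL_{k+2}$ acts by $\gamma\cdot b=\gamma_1b\gamma_0^{-1}$. Let $R^\circ$ be the open set on which the pencil has rank $k$ at every point of $\PP^1$. Its complement has codimension two. For $b\in R^\circ$ put
$$
E_b=\operatorname{coker}\left(\OO(-1)^k\to\OO^{k+2}\right).
$$

Over any field, Kronecker's classification of pencils shows that $b\mapsto E_b$ is a bijection from the $\Gamma$-orbits in $R^\circ$ to the globally generated bundles of rank two and degree $k$. The stabilizer of $b$ is $\Aut E_b$. Hence the orbit of gap $j\geq1$ has codimension $j-1$.

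Let $O\subset R^\circ$ be the open orbit, on which the gap is at most one. Fix $b_*\in O(\QQ)$ and put $E_*=E_{b_*}$. There are two cases.
\begin{itemize}
\item If $k$ is odd, then $R\setminus O$ has codimension two. We have $E_*=E_+\oplus E_-$ with $\deg E_+=\deg E_-+1$, and $\Aut E_*=\Gm^2\ltimes\mathbb G_a^2$.
\item If $k$ is even, then $\Aut E_*=\GL_2$, so $O$ is affine. Thus $O=\{\theta\neq0\}$, where $\theta$ is an absolutely irreducible integral polynomial that cuts out the closure of the orbit of gap two.
\end{itemize}

\subsection{The variety of squid representations}
Let $\W$ be the $\QQ$-variety of pairs $(b,u)$, where $b\in R^\circ$ and $u_i\in F_i^{k+2}$ is a row vector with $u_ib(\lambda_i)=0$ for each $i$. It is a vector bundle of rank $2N$ over $R^\circ$. Its fibre over $b_*$ is $W=\bigoplus_iW_i$, with $W_i\cong F_i^2$. Let $\W^s$ be the open set on which all $u_x\neq0$ and the parabolic bundle is stable.

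Let $T=\prod_i\operatorname{Res}_{F_i/\QQ}\Gm$. The group $\Gamma\times T$ acts on $\W$, with $(\gamma,z)$ sending $u_i$ to $z_iu_i\gamma_1^{-1}$. The diagonal scalars act trivially. By (c) we have $\gcd(k,k+2,f_1,\ldots,f_r)=1$, so some character of $\Gamma\times T$ over $\QQ$ restricts to the identity on the scalars. Let $G$ be its kernel and let $S\subset G$ be the stabilizer of $b_*$. Then
\begin{equation}\label{split}
\Gamma\times T=G\times\Gm,\qquad \Aut E_*\times T=S\times\Gm .
\end{equation}
In particular, torsors under $G$ and $S$ are trivial in the Zariski topology locally on the base.

If $u_i,u_i'$ lie over the same $b$, then $u_i\wedge u'_i$ is a multiple $\langle u_i,u_i'\rangle$ of the vector of signed maximal minors of $b(\lambda_i)$. These symplectic forms give a volume form on the fibres of $\W$. Together with the standard form on $R$, they give a volume form $\omega$ on $\W$. The group multiplies the forms on $R$, on the $i$th summand of the fibre, and on $\W$ by
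$$
\chi_R=\frac{(\det\gamma_1)^{2k}}{(\det\gamma_0)^{2k+4}},\qquad
\chi_i=\Nm_{F_i/\QQ}\left(z_i^2\,\frac{\det\gamma_0}{\det\gamma_1}\right),\qquad
\chi=\chi_R\chi_W,
$$
respectively, where $\chi_W=\prod_i\chi_i$.

\begin{lemma}\label{torsor}
The complement of $\W^s$ in $\W$ has codimension at least two, and $\W^s\to M$ is a $G$-torsor. The Galois module $\Pic M_{\overline\QQ}$ is the character group of $G_{\overline\QQ}$, and $-K_M$ corresponds to $\chi$. Moreover, $\rho=r+1$ and $H^1(\QQ,\Pic M_{\overline\QQ})=0$.
\end{lemma}

\begin{proof}
The loci $u_x=0$ have codimension two. The stack of all parabolic bundles of degree $k$ has dimension $N-4$. Fix $J$ and $j=k-2\deg L$. The triples $(E,L,\ell)$ with $\ell_x=L_x$ for $x\in J$ form a stack of dimension $(j-3)+(N-|J|)$. Their image thus has codimension at least $|J|-j-1$.

Suppose that $L$ violates \eqref{stable}. If $|J|\equiv k\pmod2$, then $|J|-j>2$ by (b). Otherwise $|J|-j$ is odd, and (b) gives $d_J>1$, since adding or removing a point changes $d_J$ by less than one. In both cases $|J|-j\geq3$. This proves the first claim.

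The quotient stack $[\W^s/(\Gamma\times T)]$ is the stack of stable parabolic bundles, whose automorphisms are scalars. So $\W^s\to M$ is a $G$-torsor. By the first claim, $\W^s_{\overline\QQ}$ has constant units and trivial Picard group. Hence line bundles on $M$ correspond to characters, and their sections are the semi-invariants of that weight. Since $G$ is reductive and $\omega$ has weight $\chi$, the anticanonical class is $\chi$. Finally, \eqref{split} shows that $\Pic M_{\overline\QQ}\oplus\ZZ$ is the permutation module $\ZZ^2\oplus\ZZ^{D(\overline\QQ)}$.
\end{proof}

We use the following coordinates on $\aaa$:
$$
c(\delta)=\tfrac14\delta(\chi_R),\qquad t_i(\delta)=\tfrac1{2f_i}\delta(\chi_i),\qquad\text{so that}\qquad\kappa=4c+2\sum_if_it_i .
$$

\begin{definition}
The cone $\C\subset\aaa$ is given by $t_i>0$ for all $i$, together with $c>0$ if $k$ is even, or with $c+t_i>0$ for all $i$ if $k$ is odd.
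\end{definition}

Since $N>2$, the form $\kappa$ is positive on $\overline\C\setminus\{0\}$.

\begin{lemma}\label{characters}
If $k$ is odd, restriction of characters from $G$ to $S$ is bijective, and each $f_i(c+t_i)$ is the class of an effective divisor on $M$. If $k$ is even, restriction is surjective, its kernel is generated by the weight $\chi_\theta$ of $\theta$, and $c$ is a positive multiple of the effective class $\chi_\theta$.
\end{lemma}

\begin{proof}
Over $\overline\QQ$, the kernel of restriction is the group of units of $O=G/S$ modulo constants. The cokernel embeds in $\Pic O_{\overline\QQ}=0$. The kernel is $0$ or $\ZZ$ with trivial Galois action, so the same statements hold over $\QQ$.

For even $k$, both $\chi_R$ and $\chi_\theta$ lie in the character group of $\Gamma/\Gm$, which has rank one. Both have positive degree on the scalars of $\GL_{k+2}$.

For odd $k$, let $a_\pm$ be the characters by which $S$ acts on $E_+$ and $E_*/E_+$. The matrices $\gamma_1$ and $\gamma_0$ give the actions on $H^0(E_*)$ and $H^0(E_*(-1))$. Therefore, on $S$,
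\begin{equation}\label{onS}
\chi_R=(a_-/a_+)^2,\qquad \chi_i=\Nm\left(z_i^2/(a_+a_-)\right).
\end{equation}
The function $\Nm(u_i|_{E_+})$ on $W$ has weight $\Nm(z_i/a_+)$, whose fourth power is $\chi_R^{f_i}\chi_i^2$. This weight extends to $G$. The function therefore extends to a semi-invariant on $\W|_O$, and then across codimension two to $\W$. Its class is $f_i(c+t_i)$.
\end{proof}

\subsection{Elementary transformations}\label{hecke}
Let $E'$ be the kernel of $E\to E_{\lambda_i}/\ell_i$, and let $\ell_i'$ be the kernel of $E'_{\lambda_i}\to E_{\lambda_i}$. Keep the other lines, and replace $w_x$ by $1-w_x$ at the conjugates of $\lambda_i$. In \eqref{stable}, the set $J$ is replaced by its symmetric difference with the set of these conjugates, and both sides are unchanged. The new triple is admissible, and we obtain an isomorphism
$$
M(D,w,e)\cong M(D,w',e-f_i)
$$
over $\QQ$.

The character $\chi_i$ corresponds to the norm of the line bundle $\Hom(\ell_i,E_{\lambda_i}/\ell_i)$. The transformation exchanges the subspace and the quotient at $\lambda_i$. Hence \emph{it changes the sign of $t_i$ and fixes the other $t_j$}.

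We thus have $2^r$ descriptions of the same variety $M$, which we call its \emph{presentations}. Each has its own $\W$, $G$ and $\C$. For every $\delta\in\aaa$, there is a presentation in which all $t_i(\delta)\geq0$.

\subsection{Heights and Tamagawa measures}
Define $\deg:G(\Ad)\to\aaa$ by $(\deg g)(\psi)=-\log|\psi(g)|$, where $|\cdot|$ is the adelic absolute value. A $v$-adic metric on the line bundle $\psi$ is a continuous positive function on $\W^s(\QQ_v)$ with $\|gz\|_v=|\psi(g)|_v\|z\|_v$. Summing the logarithms over all places gives a continuous map $\eta:\W^s(\Ad)\to\aaa$ with
\begin{equation}\label{eta}
\eta(gz)=\eta(z)-\deg g,\qquad \eta(z)=\hh([z])\quad\text{for }z\in\W^s(\QQ).
\end{equation}

Let $dg$ and $ds$ be the left Tamagawa measures of $G$ and $S$. Their convergence factors come from the Artin $L$-functions of their character groups. The groups $\GL_n$, $\mathbb G_a$ and $\operatorname{Res}_{F/\QQ}\Gm$ have Tamagawa number one \cite{Wei82,Ono65}, and by \eqref{split} so does $S$. This means that the degree map sends the measure $ds$ on $S(\Ad)/S(\QQ)$ to the Lebesgue measure normalized by the $\QQ$-characters of $S$.

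By Lemma \ref{torsor}, the convergence factors of $\tau$ are inverse to those of $dg$. So, with $dz=\prod_v|\omega|_v$,
\begin{equation}\label{tamagawa}
\int_{\W^s(\Ad)}\Phi(z)e^{-\kappa(\eta(z))}dz=\int_{M(\Ad)}\int_{G(\Ad)}\Phi(gz)\,dg\,d\tau([z]).
\end{equation}

\section{Counting stable representations}
We work in one presentation until the proof of Theorem \ref{main}. All our varieties and group actions are spread out over $\ZZ$ away from finitely many primes. Fix a faithful representation of $G$. Put $\|g\|=\prod_v\|g\|_v$, where $\|g\|_v$ is the maximum of $1$ and the $v$-adic absolute values of the entries of $g$ and $g^{-1}$.

\subsection{The distribution of the pencils}
Let $\mu$ be the measure $|\chi_R(g)|dg$ on $G(\Ad)/S(\QQ)$. We always write $y=gb_*$. Choose measurably a lift $g_y\in G(\Ad)$ of each $y\in O(\Ad)$.

The product of the standard form on $R$ with a left-invariant form on the fibres of $G\to O$ has weight $\chi_R$ under left translation. It is thus a rational multiple of $\chi_R$ times an invariant form on $G$. By Lemma \ref{characters} and the product formula,
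\begin{equation}\label{fubini}
d\mu(g_ys)=dy\,ds,\qquad
dy=\begin{cases}\prod_vdy_v&\text{if $k$ is odd},\\ dy_\infty\prod_p(1-p^{-1})^{-1}dy_p&\text{if $k$ is even}.\end{cases}
\end{equation}

Fix a compact set $\K=\prod_v\K_v\subset R^\circ(\Ad)$, with $\K_p=R^\circ(\ZZ_p)$ for almost all $p$, and fix $C_0>0$. For $\delta\in\aaa$ let
$$
\X_\delta=\{g\in G(\Ad)/S(\QQ)\mid y\in\K,\ |\deg g-\delta|\leq C_0\}.
$$
Implied constants may depend on $\K$ and $C_0$, but never on $\delta$.

\begin{lemma}\label{pencils}
\begin{enumerate}
\item We have $\mu(\X_\delta)\ll1$. For a place $v$ and a measurable $Y\subset\K_v$, the part of $\X_\delta$ on which $y_v\in Y$ has measure $\ll\vol(Y)$, uniformly in $v$.

\item Let $\Psi=\prod_v\Psi_v$, with $\Psi_v$ bounded, measurable and supported on $\K_v$. For large $p$, assume that $0\leq\Psi_p\leq1$, that $\Psi_p=1+O(p^{-2})$ on $O(\ZZ_p)$, and that $\Psi_p=1+O(p^{-1})$ where the reduction has gap two. Then, for $\psi\in C_c(\aaa)$,
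$$
\int\Psi(y)\psi(\deg g-\delta)\,d\mu(g)\longrightarrow\prod_v\int\Psi_v\,dy_v\cdot\int_\aaa\psi
$$
as $c(\delta)\to\infty$ if $k$ is even. If $k$ is odd, the two sides are equal for all $\delta$.

\item For $\varepsilon>0$, outside a subset of measure $\varepsilon$, every point of $\X_\delta$ has a representative with $\|g\|\ll_\varepsilon e^{O(|\delta|)}$. If $k$ is odd, we may also assume that $g_y$ lies in a compact set depending only on $\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k$ be odd. For each $y$, the map $s\mapsto\deg(g_ys)$ sends $ds$ to Lebesgue measure on $\aaa$. Since $R(\ZZ_p)\setminus O(\ZZ_p)$ has measure $O(p^{-2})$, almost every point of $\K$ lies in $O(\Ad)$. Parts (1) and (2) now follow from \eqref{fubini}. As $G(\Ad)$ is $\sigma$-compact, $g_y$ lies in a compact set outside a set of small measure.

Let $k$ be even. Now $s\mapsto\deg(g_ys)$ sends $ds$ to the normalized Lebesgue measure on the affine hyperplane $\{\xi\mid\xi(\chi_\theta)=-\log|\theta(y)|\}$. So we must find the image $\nu$ of $\Psi\,dy$ under $-\log|\theta|$. Put
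$$
a_p(j)=(1-p^{-1})^{-1}\int_{|\theta|_p=p^{-j}}\Psi_p\,dy_p,\qquad a'_p(j)=a_p(j)-p^{-1}a_p(j-1).
$$
For large $p$, we have $|O(\mathbb F_p)|=|\Gamma(\mathbb F_p)|/|\GL_2(\mathbb F_p)|$. Hence $O(\ZZ_p)$ has measure $1-p^{-1}+O(p^{-2})$. The points whose reduction is outside $R^\circ$ or has gap greater than two have measure $O(p^{-2})$. So do the points with $p^2\mid\theta$, because $\theta$ is irreducible. Therefore
$$
a_p(0)=1+O(p^{-2}),\qquad a_p(1)=p^{-1}+O(p^{-2}),\qquad\sum_{j\geq2}a_p(j)=O(p^{-2}).
$$
It follows that $a_p'(0)=1+O(p^{-2})$ and $\sum_{j\neq0}|a_p'(j)|=O(p^{-2})$. For every $p$, we also have
$$
\sum_ja_p'(j)=\int\Psi_p,\qquad\sum_j|a_p'(j)|\leq3\int|\Psi_p|.
$$
Thus $\nu=\nu'*\nu_0$. Here $\nu_0$ gives mass $1/m$ to $\log m$ for each integer $m\geq1$, and $\nu'$ is a finite signed measure of total mass $\prod_v\int\Psi_v$.

The measure $\nu_0$ has bounded mass on unit intervals, and it approaches Lebesgue measure at $+\infty$. Dominated convergence gives (2). For (1), take $\Psi$ to be the indicator of $\K$. Replacing one factor by the indicator of $Y$ makes the total variation of $\nu'$ at most $O(\vol Y)$.

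We next bound $g_y$ for even $k$. Cover $O$ by finitely many sets $\{\phi_j\neq0\}$, with $\phi_j$ polynomials, over which $G\to O$ has sections. A power of $\theta$ lies in the ideal of the $\phi_j$. At each place, define $g_y$ by the section for which $|\phi_j(y_v)|_v$ is largest. Then $\|g_y\|_v\leq C_v|\theta(y_v)|_v^{-A}$ on $\K_v$, for a fixed $A$ and with $C_v=1$ for almost all $v$. Since $|\theta(y)|=|\chi_\theta(g)|$, we get $\|g_y\|\ll e^{O(|\delta|)}$ on $\X_\delta$.

In both cases, write $s=as'$. Here $a$ is a positive real point of a maximal $\QQ$-split torus of the radical of $S$, and $s'$ has degree zero. Then $\|a\|\ll_\varepsilon e^{O(|\delta|)}$. The degree zero part of $S(\Ad)/S(\QQ)$ has finite measure, so $s'$ can be taken in a compact set outside a set of small measure. This proves (3).
\end{proof}

\subsection{The lattices in the fibres}
Give $F_i^{k+2}$ the Euclidean norms at the infinite places and the maximum norms at the finite places. For $g\in\X_\delta$, pull these norms back to $W_i$ by $u_i\mapsto gu_i$. We obtain a Hermitian lattice $\Lambda_i(g)\subset W_i$ of rank two over the integers of $F_i$. We use Arakelov degrees, normalized so that the covolume is $\asymp e^{-\deg}$. The degree of an $F_i$-line is that of its intersection with the lattice.

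The adelic norm of the vector of maximal minors of $y(\lambda_i)$ is bounded above and below on $\K$. Writing $t_i=t_i(\delta)$ and $c=c(\delta)$, we get
\begin{equation}\label{degree}
\deg\Lambda_i(g)=-\log|\chi_i(g)|+O(1)=2f_it_i+O(1).
\end{equation}
Successive minima always refer to the underlying $\ZZ$-lattice. Those of a rank one Hermitian lattice of degree $d$ are all $\asymp e^{-d/f_i}$.

\begin{lemma}\label{lines}
\begin{enumerate}
\item The number of lines in $\Lambda_i(g)$ of degree at least $-C$ is $\ll_C1+e^{2f_it_i}$.
\item Let $\beta\geq0$. If all lines have degree at most $f_i(t_i+\beta)$, then all successive minima of $\Lambda_i(g)$ are $\ll e^{\beta-t_i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Each such line has bounded successive minima. If there are two of them, all successive minima of $\Lambda_i(g)$ are bounded. A ball of bounded radius then contains $\ll e^{\deg\Lambda_i(g)}$ lattice points.

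(2) By Minkowski's theorem, some line has degree at least $f_it_i-O(1)$. By hypothesis, the quotient has degree at least $f_i(t_i-\beta)-O(1)$. Both rank one lattices have successive minima $\ll e^{\beta-t_i}$. Lift short vectors of the quotient and reduce them modulo the sublattice.
\end{proof}

\begin{lemma}\label{nondiv}
For $\varepsilon>0$, outside a subset of $\X_\delta$ of measure $\varepsilon$, all successive minima of $\Lambda_i(g)$ are $\ll_\varepsilon e^{-t_i}$ if $k$ is even, and $\ll_\varepsilon e^{-t_i}+e^{-c-t_i}$ if $k$ is odd.
\end{lemma}

\begin{proof}
For a line $l\subset W_i$ put $P_l(g)=\exp(\deg\Lambda_i(g)-2\deg l)$. Hadamard's inequality gives
\begin{equation}\label{hadamard}
P_l(g)P_{l'}(g)\geq1\qquad\text{for }l\neq l'.
\end{equation}
Let $n(\vartheta)$, $\vartheta\in\RR$, be a nontrivial unipotent one-parameter subgroup of $\Aut E_*$, viewed in $S(\RR)$. For odd $k$, take the one given by the map $E_-\to E_+$ that vanishes only at $\infty$. In that case, call the annihilator of $E_+$ in $W_i$ the \emph{special} line. For even $k$, no line is special.

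Fix $y$ and let $u$ span $l$. The function $\vartheta\mapsto P_l(g_yn(\vartheta)s)$ is a constant times
$$
\prod_{\sigma:F_i\to\mathbb C}\|g_yn(\vartheta)s\,\sigma(u)\|^2 .
$$
It is a positive polynomial of degree at most $2f_i$. It is constant only if $n(\RR)$ fixes every $s\sigma(u)$. For odd $k$, this forces $l$ to be special. For even $k$, it confines $s$ to a null set. As there are countably many lines, for almost every $s$ the polynomials of all non-special lines are non-constant.

Fix such an $s$. The sets $\{\vartheta\mid P_l<1\}$, for $l$ non-special, are finite unions of bounded intervals. They are pairwise disjoint by \eqref{hadamard}. By the Remez inequality, a polynomial of degree at most $2f_i$ whose absolute value has supremum $1$ on an interval is smaller than $\varepsilon'$ in absolute value on a proportion $O(\varepsilon'^{1/(2f_i)})$ of it. This applies to the intersection of each of our intervals with $[0,\Theta]$, except possibly the one containing $0$.

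So the set of $\vartheta\geq0$ at which some non-special line has $P_l<\varepsilon'$ has upper density $O(\varepsilon'^{1/(2f_i)})$. Left multiplication by $n(\vartheta)$ preserves $ds$ and the degree. We average over $\vartheta\in[0,\Theta]$, let $\Theta\to\infty$ and integrate over $y$. It follows that the part of $\X_\delta$ on which some non-special line has $P_l<\varepsilon'$ has measure $O(\varepsilon'^{1/(2f_i)})$.

Hence, outside a set of small measure, all non-special lines have degree at most $f_it_i+O_\varepsilon(1)$. For odd $k$, the group $S$ acts on the special line by $z_i/a_-$. By \eqref{onS}, its degree is $f_i(t_i-c)+O_\varepsilon(1)$ when $g_y$ lies in the compact set of Lemma \ref{pencils}(3). Now apply Lemma \ref{lines}(2).
\end{proof}

\subsection{A uniform sieve}
The equations of the unstable locus, written in a reduced basis of these lattices, have large coefficients. The next lemma allows for this.

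\begin{lemma}[compare to {\cite[Lemma 5.1]{Poo03}}]\label{sieve}
Fix $m$ and $A$. Let $X\geq2$ and let $\B=\ZZ^m\cap\prod_j[-X_j,X_j]$, where $X\leq X_j\leq X^A$. Let $\F\subset\ZZ[x_1,\ldots,x_m]$ consist of at most $A$ polynomials, not all zero and with no non-constant common factor. Assume that their degrees are at most $A$ and their coefficients are at most $X^A$ in absolute value. Call $x\in\B$ \emph{bad} if some prime $p>X$ divides all the values $F(x)$, $F\in\F$, but does not divide all the coefficients occurring in $\F$. Then there are $O_{m,A}(|\B|/X)$ bad points.
\end{lemma}

\begin{proof}
We use induction on $m$. For $m=0$ there are no bad points. Otherwise, write $x=(x',x_m)$. Two linear combinations of $\F$ with bounded integer coefficients are coprime over $\QQ$. Take their resultant in $x_m$, or one of them if it is nonzero and does not involve $x_m$. This is a nonzero polynomial $\Delta(x')$ in the ideal of $\F$, of bounded degree and with coefficients $X^{O(1)}$.

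There are $O(|\B|/X)$ points with $\Delta(x')=0$. If $\Delta(x')\neq0$, then only $O(1)$ primes $p>X$ divide it. For such a $p$, suppose that some $F(x',\cdot)$ is nonzero modulo $p$. Then $p$ accounts for $O(X_m/X)$ values of $x_m$.

In the remaining case, regard the members of $\F$ as polynomials in $x_m$. Their coefficients form a family in $m-1$ variables for which $x'$ is bad. This family satisfies the hypotheses with a larger $A$.
\end{proof}

\subsection{The count in one presentation}
For $\Phi\in C_c(\W^s(\Ad)\times\aaa)$ define
$$
I(\Phi,\delta)=\int_{G(\Ad)/G(\QQ)}|\chi(g)|\sum_{\substack{z=(b,u)\in\W^s(\QQ)\\ b\in O}}\Phi(gz,\deg g-\delta)\,dg .
$$

\begin{theorem}\label{chamber}
\begin{enumerate}
\item $I(\Phi,\delta)\ll_\Phi1$ for all $\delta$ with $t_1(\delta),\ldots,t_r(\delta)\geq0$.
\item $I(\Phi,\delta)\to\iint\Phi\,dz\,d\xi$ as $\delta\to\infty$ in a closed cone contained in $\C\cup\{0\}$.
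\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\K$ and $C_0$ to accommodate the support of $\Phi$, and extend $\Phi$ by zero. Since $O(\QQ)=G(\QQ)/S(\QQ)$, unfolding gives
\begin{equation}\label{unfold}
I(\Phi,\delta)=\int_{\X_\delta}|\chi_W(g)|\sum_{u\in W(\QQ)}\Phi(g(b_*,u),\deg g-\delta)\,d\mu(g).
\end{equation}

(1) If $u$ contributes, the local norms of $gu_i$ are bounded above and below, and they equal $1$ outside a fixed finite set of places. So the line $F_iu_i$ has degree $O(1)$, and each line contains $O(1)$ such vectors. By Lemma \ref{lines}(1), the integrand of \eqref{unfold} is
$$
\ll\prod_ie^{-2f_it_i}\left(1+e^{2f_it_i}\right)\ll1.
$$
Lemma \ref{pencils}(1) finishes the proof of (1).

\smallskip
(2) By (1) and uniform approximation, we may assume that $\Phi(z,\xi)=\psi(\xi)\prod_v\Phi_v(z_v)$. Here every $\Phi_p$ is locally constant, and it is the indicator of $\W^s(\ZZ_p)$ for large $p$. Put
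$$
\Sigma(g)=|\chi_W(g)|\sum_{u\in W(\QQ)}\prod_v\Phi_v(g_v(b_*,u)).
$$
Let $\Psi_v(y_v)$ be the integral of $\Phi_v$ over the fibre above $y_v$, and let $\Psi=\prod_v\Psi_v$.

By Lemma \ref{torsor}, the complement of $\W^s$ has codimension at least two in the fibres over $O$. It has codimension at least one in the fibres over the orbit of gap two. The same holds modulo large primes, with equations of bounded degree. So Lemma \ref{pencils}(2) applies to $\Psi$, and it remains to show that
\begin{equation}\label{goal}
\int_{\X_\delta}|\Sigma(g)-\Psi(y)|\,d\mu(g)\longrightarrow0.
\end{equation}
The integrand is bounded.

Fix $\varepsilon>0$ and a large $P$. Discard the exceptional sets of Lemmas \ref{pencils}(3) and \ref{nondiv}. Also discard those $g$ for which $y$ has gap greater than two modulo some prime $p>P$. By Lemma \ref{pencils}(1), we have discarded measure $O(\varepsilon+P^{-1})$.

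Let $\beta_P(y)$ be the sum of $1/p$ over the primes $p>P$ modulo which $y$ has gap two. The same lemma gives
\begin{equation}\label{beta}
\int_{\X_\delta}\beta_P\,d\mu\ll\sum_{p>P}p^{-2}\ll P^{-1}.
\end{equation}

The linear forms that define $\C$ are $\gg|\delta|$ on our closed cone. So there is $\varsigma>0$ with the following property. For $X=e^{\varsigma|\delta|}$ and large $|\delta|$, all successive minima of $\Lambda=\bigoplus_i\Lambda_i(g)$ are at most $X^{-1}$, for every remaining $g$.

Define $\Sigma^P$ and $\Psi^P$ by replacing $\Phi_p$ with the indicator of $\W(\ZZ_p)$ for all $p>P$. The finite part of the summand in $\Sigma^P$ is supported on $m_0^{-1}\Lambda$ and is periodic modulo $m_P\Lambda$. The integers $m_0$ and $m_P$ are independent of $g$, and $m_0$ is independent of $P$. The archimedean parts form an equicontinuous family with bounded supports. Therefore $\Sigma^P$ is a Riemann sum whose mesh tends to zero, and uniformly in the remaining $g$,
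\begin{equation}\label{riemann}
\Sigma^P(g)=\Psi^P(y)+o(1),\qquad |\Psi^P(y)-\Psi(y)|\ll P^{-1}+\beta_P(y).
\end{equation}

\smallskip
\noindent\textbf{Claim:} Uniformly in the remaining $g$, we have $|\Sigma^P(g)-\Sigma(g)|\ll P^{-1}+\beta_P(y)+o(1)$. The implied constant is independent of $\varepsilon$ and $P$.

\begin{proof}[Proof of the Claim]
Take a reduced basis of $m_0^{-1}\Lambda$. In this basis, the vectors that contribute to $\Sigma^P$ lie in a box $\B$ with $|\B|\ll|\chi_W(g)|^{-1}$, whose sides lie between $X$ and $X^{O(1)}$. We must count the $u\in\B$ for which $g(b_*,u)$ reduces to a point outside $\W^s$ modulo some prime $p>P$.

For $p\leq X$, each residue class modulo $p$ contains $\ll|\B|p^{-2N}$ points of $\B$. These primes together account for $\ll|\B|(P^{-1}+\beta_P(y))$ points.

Choose the representative $g$ with $\|g\|\leq X^{O(1)}$. Only $O(1)$ primes $p>X$ have $g_p\notin G(\ZZ_p)$. For each of them, the points to be counted lie on a hypersurface of bounded degree modulo $p$. These primes account for $O(|\B|/X)$ points.

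For any other prime $p>X$, we have $\Lambda\otimes\ZZ_p=W(\ZZ_p)$. The condition is then that $(b_*,u)$ itself reduces to a point outside $\W^s$. It is given by the vanishing modulo $p$ of a fixed family of polynomials on $W$. They have no non-constant common factor, by Lemma \ref{torsor}.

Since $\|g\|\leq X^{O(1)}$, the coordinates of the reduced basis have numerators and denominators $X^{O(1)}$. The denominators are prime to the primes now under consideration. We rewrite the family in the reduced basis and clear denominators. Lemma \ref{sieve} then bounds the number of points by $O(|\B|/X)$.
\end{proof}

By the Claim, \eqref{beta} and \eqref{riemann}, the upper limit of the integral in \eqref{goal} is $O(\varepsilon+P^{-1})$. As $\varepsilon$ and $P$ are arbitrary, \eqref{goal} follows.
\end{proof}

It remains to put the $2^r$ presentations together.

\begin{proof}[Proof of Theorem \ref{main}]
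We begin with (2). In each presentation, remove from $M$ the locus where the gap exceeds one and the divisors of Lemma \ref{characters}. Let $U$ be what remains.

Fix a presentation. As $M(\Ad)$ is compact and $\W^s(\Ad)\to M(\Ad)$ is a principal $G(\Ad)$-bundle, there is $\Phi_0\in C_c(\W^s(\Ad))$ with $\Phi_0\geq0$ and $\int\Phi_0(gz)\,dg=1$ for all $z$. Given $F$, put
$$
\Phi(z,\xi)=\Phi_0(z)\,e^{-\kappa(\eta(z))}\,F([z],\eta(z)+\xi).
$$
The rational points above any $x\in M(\QQ)$ form one free $G(\QQ)$-orbit. By \eqref{eta}, $I(\Phi,\delta)$ is therefore the sum in \eqref{allheights}, taken over all $x$ of gap at most one. By \eqref{tamagawa}, $\iint\Phi\,dz\,d\xi=\iint F\,d\tau\,d\xi$.

The adelic points of a proper subvariety form a closed $\tau$-null set, so removing them does not affect a weak limit. Theorem \ref{chamber} and Section \ref{hecke} thus give two facts:
\begin{enumerate}
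\item[(i)] the sum in \eqref{allheights} is $O_F(1)$ for \emph{all} $\delta\in\aaa$;
\item[(ii)] \eqref{allheights} holds as $\delta\to\infty$ in a closed subcone of $\C\cup\{0\}$, for any presentation.
\end{enumerate}

Next we show that $\Eff^\vee\cap\{t_1,\ldots,t_r\geq0\}=\overline\C$ in each presentation. The inclusion $\subset$ is Lemma \ref{characters}. Conversely, let $\delta\in\C$ and let $\Delta$ be an effective divisor. By (ii), for all large $L$ there is a rational point $x\notin\Delta$ with $\hh(x)=L\delta+O(1)$. The height attached to $\Delta$ is bounded below off $\Delta$, so $\delta(\Delta)\geq0$.

Hence $\Eff^\vee$ is the union of the $2^r$ cones $\overline\C$. This proves (2), with the hyperplanes $t_i=0$. It also shows that $\kappa>0$ on $\Eff^\vee\setminus\{0\}$, so that $-K_M$ is big.

\smallskip
(1) Let $x\in U(\QQ)$, and take a presentation in which all $t_i(\hh(x))\geq0$. Since $x$ avoids the divisors of Lemma \ref{characters}, the point $\hh(x)$ is within bounded distance of $\Eff^\vee$.

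Put $L=\log B$. By (i), the points with $\log H(x)\leq L-L_0$ number $O(e^{-L_0}BL^{\rho-1})$. The region $L-L_0\leq\kappa\leq L$ near $\Eff^\vee$ is covered by $O(L_0L^{\rho-1})$ unit boxes. For large $L$, all but an arbitrarily small proportion of them lie in closed cones to which (ii) applies. Use (ii) on those boxes and (i) on the others. Letting $L\to\infty$ and then $L_0\to\infty$, we find that the left side of \eqref{MP} equals
$$
\int\varphi\,d\tau\cdot\int_{\Eff^\vee\cap\{\kappa\leq L\}}e^{\kappa(\delta)}d\delta+o(BL^{\rho-1}).
$$
The last integral is asymptotic to $\alpha(M)BL^{\rho-1}$.

\smallskip
(3) Put $N=n+3$. The points of $Z$ lie on a unique rational normal curve, which is defined over $\QQ$. It carries $\QQ$-divisors of degrees $n$ and $n+3$. One of these is odd, so the curve is $\PP^1_\QQ$. Let $D$ be $Z$, viewed on this curve.

Take $e=1$ and all weights equal to a number $w$ slightly larger than $1/(N-2)$. Then $d_J=|J|+(N-2|J|)w$, and the triple is admissible.

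Consider the parabolic structures on $\OO(1)\oplus\OO$ with no $\ell_x$ in $\OO(1)$. Their extension classes define a birational map over $\QQ$ from $M$ to the space $\PP^n$ of lines in $H^1(\OO(1)(-D))$. By Bauer \cite{Bau91}, for these weights the map is the blow-up of the $N$ points of $D$ on the rational normal curve. So (3) follows from (1).

\smallskip
(4) The given line meets five other lines. These are pairwise disjoint and form a Galois-stable set. Contracting them gives a form of $\PP^2$ with a rational point, that is, $\PP^2_\QQ$. Hence (3) applies with $n=2$.

An irreducible curve of anticanonical degree at least two has $O(B)$ rational points of height at most $B$ \cite[\S9.7]{Ser97}. As $\rho\geq2$, only the lines need to be removed.

\smallskip
(5) Let $D\subset\PP^1(\QQ)$ be the configuration given by $\A_0$. Take $e=0$ and all weights equal and slightly larger than $2/N$. This triple is admissible because $N\geq5$ is odd. By \cite{MY16}, $M$ is the blow-up $\pi:M\to Y_N$ at $[\A_0]$. Thus $\rho=N+1$ and $-K_M=\pi^*(-K_{Y_N})-(N-4)\Delta$, where $\Delta$ is the exceptional divisor.

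The quotient $Y_N$ has a smooth projective model over $\ZZ$, over which the stable data form a torsor under $(\GL_2\times\Gm^N)/\Gm$. So $Y_N(\QQ)=Y_N(\ZZ)$ is the set of classes of minimal data. Two such data are isomorphic modulo $q$ exactly when they define the same point of $Y_N(\ZZ/q)$. Consequently, $q(\A)$ is the contribution of the finite places to the height attached to $\Delta$.

On stable real data, the capacity is positive \cite{CD23} and continuous \cite{BBCF17}. So $\capa^{1/2}$ and the model define an adelic metric on $-K_{Y_N}$. Choose the real metric on $\OO(\Delta)$ so that the canonical section has norm one over $\Omega$. Then $H=\capa(\A)^{1/2}q(\A)^{4-N}$ over $\Omega$. Approximating the indicator of $\Omega$ from above and below in \eqref{MP} gives (5).
\end{proof}

\end{document}
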